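# Self-Certifying Locally Robust Inference for Discrete Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference based on locally robust moments requires a first step that converges faster than $n^{-1/4}$, a condition that usually cannot be verified. This paper shows how to dispense with it in discrete games with payoffs linear in parameters, where the only unobserved payoff components are independent private shocks with known, smooth distributions. In these games the mean square error of any first step can be bounded from the data. We construct confidence sets that have finite sample coverage for every first step fitted on a separate sample and for every equilibrium selection mechanism. They are polytopes and do not require solving the game. Under a rank condition their radius is of order $n^{-1/2}$ plus the unknown first step mean square error, when that error is small. In static games with regular equilibria, Newton steps replace this error by the probability of missing the equilibrium by more than a fixed distance, on any one of a countable family of regions. Both rates are minimax in a class of games with several equilibria. The basic construction extends to finite horizon dynamic games with exogenous uncertainty.

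**Keywords:** Local robustness, discrete games, multiple equilibria, machine learning, moment inequalities.

**JEL classification:** C12; C14; C35; C57.

## 1 Introduction

Structural models of strategic behavior are often estimated in two steps. Choice probabilities are estimated first and then inserted in best response conditions, as in Hotz and Miller (1993) and Bajari, Hong, Krainer, and Nekipelov (2010). Chernozhukov, Escanciano, Ichimura, and Newey (2016; CEIN henceforth) made these conditions locally robust, so that machine learning can be used in the first step. Their theory requires one equilibrium to be played at each state, and the first step error to be $o_p(n^{-1/4})$.

These requirements are hard to justify in games. Choice probabilities jump wherever the selected equilibrium changes, and theory says little about where that happens. In familiar semiparametric problems the data cannot settle the matter. Rate conditions can sometimes be refuted, but they cannot be confirmed without further assumptions; see Robins and Ritov (1997) and Liu, Mukherjee, and Robins (2024).

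This paper shows that games are different. A player's action is an unbiased measurement of her choice probability. Her rivals' actions give a conditionally independent, unbiased measurement of her expected payoff. The product of the two residuals has a mean comparable to the squared first step error, because choice probabilities are monotone in payoffs. We call this product a certificate. It bounds the bias of a locally robust moment at every value of the first step.

Certified moments have three advantages. First, they give confidence sets with correct coverage however poor the first step is, and however equilibria are selected. Second, under a rank condition the sets have radius of order $n^{-1/2}+\varepsilon^2$ when the unknown root mean square error $\varepsilon$ of the first step is small. Third, the first step needs to be accurate only on one region of the state space, which need not be known. For static games with regular equilibria, a fixed level of accuracy on that region is enough once Newton steps are added. Continuity of the choice probabilities on one unknown cube then gives root-n inference in any fixed dimension.

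We assume throughout that payoffs are bounded and linear in parameters, and that their only unobserved components are independent private shocks with known distributions. Our dynamic results are for a finite horizon and exogenous uncertainty.

Several ingredients come from earlier work. Pakes, Porter, Ho, and Ishii (2015) and Dickstein and Morales (2018) replaced expectations by realized payoffs in moment inequalities. Closest to our starting point are the bounding inequalities of Porcher, Morales, and Fujiwara (2024) and Dickstein, Jeon, and Morales (2024) for single agents with unknown information. They linearize the logit odds at a chosen point, and a well chosen point can give point identification. For binary logit the inequality in our Proposition 1 follows by rearranging theirs. Sweeting (2009) and de Paula and Tang (2012) used covariances between players to learn about multiple equilibria. Iterative improvement of choice probabilities was developed by Aguirregabiria and Mira (2002), Kasahara and Shimotsu (2008), and, with Newton steps for games, Dearing and Blevins (2025). Instrumenting inequalities by cubes follows Andrews and Shi (2013). Our lower bounds use the randomization of Robins and Ritov (1997), in the fixed first step framework of Balakrishnan, Kennedy, and Wasserman (2023).

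Methods for games with machine learning, such as Nekipelov, Semenova, and Syrgkanis (2022), impose first step rates. Second order corrections, studied recently by Escanciano and Terschuur (2026), weaken such conditions. Bajari, Hahn, Hong, and Ridder (2011), Beresteanu, Molchanov, and Molinari (2011), and Grieco (2014) leave selection unrestricted but work with the set of all equilibria. Magnolfi and Roncoroni (2023) avoid that computation by enlarging the model, and generally obtain set identification.

The main contribution here is a procedure that combines unrestricted validity with the precision rate of two step estimation, without solving the game. We also give certificates for general shock distributions and for dynamic games, and matching lower bounds. The dynamic construction supplies, for a finite horizon, the locally robust moments for dynamic games that CEIN left for later work.

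Section 2 constructs certified moments. Section 3 gives the confidence sets. Section 4 adds Newton steps. Section 5 gives lower bounds. Section 6 considers dynamic games. Proofs not given in the text are in the Appendix.

## 2 Constructing Certified Moment Functions

We observe i.i.d. plays $z_i=(y_i,x_i)$, $i=1,\dots,n$, of a game with players $j=1,\dots,J$ and state $x$. Each player has finitely many actions, one of which is labelled 0. Let $y_j$ be the vector of indicators for her other actions. Relative to action 0, these actions pay $U_j\beta_0$ plus private shocks, where $U_j=U_j(x,y_{-j})$ is a known matrix and $\beta_0\in R^k$.

Let $S_j(v)$ be the expected maximum of payoff plus shock when expected relative payoffs are $v$. The choice probabilities are $\Lambda_j(v)=\partial S_j(v)/\partial v$, with Jacobian $\dot\Lambda_j(v)$. We write $|\cdot|$ for Euclidean and operator norms and $\|\cdot\|$ for the mean square norm.

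ASSUMPTION 1: *i) $\Lambda_j$ is known, is twice continuously differentiable with $\dot\Lambda_j$ positive definite, and is onto the interior of the simplex. ii) $|U_j|\le\bar u$ for a known $\bar u$, and $\beta_0$ lies in a known compact convex polytope $B$.*

Multinomial logit and nondegenerate probit satisfy part i).

ASSUMPTION 2: *For each $j$ there is a $\sigma$-field $\mathcal I_j$, with respect to which $x$ is measurable, such that $y_j$ and $y_{-j}$ are independent given $\mathcal I_j$ and*

$$p_j:=E[y_j|\mathcal I_j]=\Lambda_j(v_j),\qquad v_j:=E[U_j|\mathcal I_j]\beta_0 .$$

We say there is *equilibrium play* if, in addition, every $\mathcal I_j$ is generated by $(x,\xi)$ for one unobserved $\xi$, and the $y_j$ are mutually independent given $(x,\xi)$. Let $\bar U_j(x,\gamma)$ be the mean of $U_j$ when rivals act independently with probabilities $\gamma$. Under equilibrium play $p=(p_1,\dots,p_J)$ solves

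$$p=r(x,\beta_0,p),\qquad r_j(x,\beta,\gamma)=\Lambda_j(\bar U_j(x,\gamma)\beta).\tag{2.1}$$

Any selection among the solutions is allowed. CEIN consider the deterministic case $p=\gamma_0(x)$. Assumption 2 also allows private signals that are independent of the shocks.

Since $v_j$ is bounded, $p_j$ lies in a known compact convex subset $\Gamma_j$ of the open simplex. A *first step* is any measurable function $\gamma(x)$ with values in $\Gamma=\prod_j\Gamma_j$. Any estimator can be projected on $\Gamma$ without increasing its error. We take first steps and instruments to be fitted on a separate sample, and condition on that sample.

Let $\nu_j=\Lambda_j^{-1}(\gamma_j(x))$ and define

$$\rho_j(z,\beta,\gamma)=y_j-\gamma_j-\dot\Lambda_j(\nu_j)(U_j\beta-\nu_j),\qquad d_j(z,\beta,\gamma)=(y_j-\gamma_j)'(U_j\beta-\nu_j).\tag{2.2}$$

Both are affine in $\beta$. If $U_j$ is additive across rivals, then at the true values $\rho_j$ equals the locally robust residual in Section 8.1 of CEIN. Conditional independence gives

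$$E[d_j(z,\beta_0,\gamma)|\mathcal I_j]=D_j:=\{\Lambda_j(v_j)-\Lambda_j(\nu_j)\}'(v_j-\nu_j),$$

$$E[\rho_j(z,\beta_0,\gamma)|\mathcal I_j]=\Lambda_j(v_j)-\Lambda_j(\nu_j)-\dot\Lambda_j(\nu_j)(v_j-\nu_j).$$

On the convex hull of $\Lambda_j^{-1}(\Gamma_j)$, let the eigenvalues of $\dot\Lambda_j$ lie in $[\lambda_-,\lambda_+]$, with $\lambda_->0$. Let $\lambda_2>0$ bound the second derivative of $\Lambda_j$ there. Integrating along the segment from $\nu_j$ to $v_j$ gives

$$\lambda_-|v_j-\nu_j|^2\le D_j\le|p_j-\gamma_j||v_j-\nu_j|,\qquad |p_j-\gamma_j|\le\lambda_+|v_j-\nu_j|.$$

By Taylor's theorem the conditional mean of $\rho_j$ has norm at most $\lambda_2|v_j-\nu_j|^2/2$. Setting $\kappa_j=\lambda_2/(2\lambda_-)$ we obtain

PROPOSITION 1: *If Assumptions 1 and 2 hold then for every first step,*

$$\lambda_-\lambda_+^{-2}|p_j-\gamma_j|^2\le D_j\le\lambda_-^{-1}|p_j-\gamma_j|^2,\qquad |E[\rho_j(z,\beta_0,\gamma)|\mathcal I_j]|\le\kappa_jD_j .$$

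For logit there is a small constant that does not depend on $\Gamma$. Drop $j$, let $a$ range over all actions including 0, and put $t_a=\log(p_a/\gamma_a)$ and $f_a=e^{t_a}-1-t_a\ge0$. Then $K=\sum_a\gamma_af_a$ is one Kullback-Leibler divergence between $\gamma$ and $p$. The sum of the two divergences is $D$, so $K\le D$. The conditional mean of $\rho_a$ is $\gamma_af_a-\gamma_aK$, which is $K$ times a difference of probability vectors. Hence we may take $\kappa=\sqrt2$, or $\kappa=\max\{\gamma,1-\gamma\}$ for binary choice.

Let $A_j(x)$ be instrument matrices with $k$ columns, each of norm at most one. Define

$$g=\sum_jA_j(x)'\rho_j,\qquad d=\sum_j\kappa_jd_j,\qquad e=|\gamma(x)-p|.\tag{2.3}$$

The following definition collects the properties we use.

DEFINITION 1: *A $k$-vector $g$ and a scalar $d$ are a certified pair, with error $e\ge0$ and conditioning variable $x$, if there are known positive constants $M,c,C$ such that for every distribution in the model and every first step:*

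*i) $g$ and $d$ are affine in $\beta$, $|g|_\infty+|d|\le M$ on $B$, and the gradients of $d$ and of each element of $g$ have norm at most $M$;*

*ii) $|E[g(z,\beta_0,\gamma)|x]|_\infty\le E[d(z,\beta_0,\gamma)|x]$;*

*iii) $cE[e^2|x]\le E[d(z,\beta_0,\gamma)|x]\le CE[e^2|x]$ and $|E[\partial d/\partial\beta\,|x]|\le CE[e|x]$.*

The pair (2.3) is certified under Assumptions 1 and 2. Part i) follows from boundedness. The gradient bound in iii) follows from $E[\partial d_j/\partial\beta|\mathcal I_j]=E[U_j|\mathcal I_j]'(p_j-\gamma_j)$. The rest follows from Proposition 1 and iterated expectations.

Parts ii) and iii) imply that the bias of $g$ is quadratic in the first step error, so $g$ is locally robust. The additional property is that this bias is bounded by the mean of a known function of the data.

## 3 Inference Without Rate Conditions

Fix a countable family $\mathcal R$ of regions that includes the whole state space $X$. Fix weights $w_R>0$ with $\sum_Rw_R\le1$. Let $n_R$ be the number of observations with $x_i\in R$, and let $\bar g_R(\beta)$ and $\bar d_R(\beta)$ be the averages over those observations. For $\alpha\in(0,1)$ define

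$$\hat{\mathcal C}=\left\{\beta\in B:\ |\bar g_R(\beta)|_\infty\le\bar d_R(\beta)+M\sqrt{\frac{2\log\{2k/(\alpha w_R)\}}{n_R}}\ \text{ whenever }n_R>0\right\}.\tag{3.1}$$

The constraints are linear in $\beta$, and all but finitely many hold automatically. Thus $\hat{\mathcal C}$ is a polytope, and intervals for linear combinations of $\beta$ are found by linear programming. Define its radius as $\mathrm{rad}(\hat{\mathcal C})=\sup_{\beta\in\hat{\mathcal C}}|\beta-\beta_0|$, equal to zero if the set is empty.

For a region with $P(R)>0$ and for $\eta\in(0,1)$, let

$$\varepsilon_R^2=E[e^2|x\in R],\qquad s_R=\sqrt{\frac{\log\{2/(\alpha\eta w_R)\}}{nP(R)}} .$$

Let $\lambda_R$ be the smallest singular value of $G_R=E[\partial g/\partial\beta'|x\in R]$.

THEOREM 2: *Let $(g,d)$ be a certified pair.*

*i) For every $n$, every distribution in the model, and every first step, $\Pr(\beta_0\in\hat{\mathcal C})\ge1-\alpha$.*

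*ii) There are $c_1,C_1>0$, depending only on $k,M,C$, such that for each $R\in\mathcal R$ with $\varepsilon_R+s_R\le c_1\lambda_R$, with probability at least $1-\eta$,*

$$\mathrm{rad}(\hat{\mathcal C})\le C_1(s_R+\varepsilon_R^2)/\lambda_R .$$

Neither $\varepsilon_R$ nor the identity of the best region is used in (3.1). The radius is $O_p(n^{-1/2})$ as soon as $\varepsilon_R=O_p(n^{-1/4})$ on one region where $\lambda_R$ is bounded away from zero. The rate condition now affects precision only. Cross fitting is accommodated by dividing $\alpha$ among a fixed number of folds and intersecting the sets.

The rate condition can also be checked. Let

$$\hat D=\max_{\beta\in\hat{\mathcal C}}\bar d_X(\beta)+M\sqrt{2\log(1/\alpha)/n},$$

with $\hat D=0$ if $\hat{\mathcal C}$ is empty.

COROLLARY 3: *For any certified pair and any first step, $\Pr(\varepsilon_X^2\le\hat D/c)\ge1-2\alpha$. If $\varepsilon_X+s_X\le c_1\lambda_X$ then $\hat D\le C_2(s_X+\varepsilon_X^2)/\lambda_X$ with probability at least $1-\eta$, where $C_2$ depends only on $k,M,C$.*

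The critical values in (3.1) are conservative. To compare with the usual interval in the static game, take vectors of instruments $\zeta_j(x)$ bounded by a fixed constant, and let

$$\psi_\pm(z,\beta)=\pm\sum_j\zeta_j'\rho_j-\sum_j\kappa_j|\zeta_j|d_j .$$

Let $\bar\psi_\pm(\beta)$ and $\hat\sigma_\pm(\beta)$ be the sample means and standard deviations, and let $c_\alpha$ be the $1-\alpha/2$ standard normal quantile. Let $\tilde{\mathcal C}$ consist of the points of (3.1), computed with $1/n$ in place of $\alpha$, that satisfy both of

$$\sqrt n\,\bar\psi_\pm(\beta)\le c_\alpha\hat\sigma_\pm(\beta)+1/\log n .$$

THEOREM 4: *Suppose Assumptions 1 and 2 hold.*

*i) $\tilde{\mathcal C}$ has asymptotic coverage at least $1-\alpha$, uniformly over distributions, first steps, and instruments.*

*ii) Suppose also that there is equilibrium play with $p=\gamma_0(x)$, that each $U_j$ is additive across rivals, and that $\lambda_X$ is bounded away from zero. Let $\|\gamma-\gamma_0\|=o_p(n^{-1/4})$ and $\|\zeta-\zeta_0\|=o_p((\log n)^{-1/2})$. Write $\psi_\pm=\pm g_0-d_0$ at $(\beta_0,\gamma_0,\zeta_0)$, and let $\tau'=E[\sum_j\zeta_{0j}'\dot\Lambda_j(v_j)U_j]$. Then uniformly over $\beta\in\tilde{\mathcal C}$,*

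$$\sqrt n\,|\tau'(\beta-\beta_0)-\bar g_0|\le c_\alpha(\sigma_g^2+\sigma_d^2)^{1/2}+\sqrt n\,\bar d_0+o_p(1),$$

*where the sample means satisfy $\sqrt n(\bar g_0,\bar d_0)\xrightarrow{d}N(0,\mathrm{diag}(\sigma_g^2,\sigma_d^2))$.*

The instruments can be chosen so that $g_0$ is the influence function of a locally robust GMM estimator of $\tau'\beta_0$ with bounded instruments. The interval above is then centered at that estimator, to first order. Its limiting half-width has median $c_\alpha(\sigma_g^2+\sigma_d^2)^{1/2}$, in place of the usual $c_\alpha\sigma_g$.

For example, take a two player logit entry game with entry probabilities $1/2$, competitive effect $-1$, and $\zeta_1=\zeta_2=1$. Then $\sigma_g^2=25/32$ and $\sigma_d^2=2/32$, so the median half-width rises by about four percent. We do not claim that this factor is the smallest possible.

## 4 First Steps That Only Locate the Equilibrium

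Coverage holds for every first step, so we are free to modify the first step using the model. Suppose there is equilibrium play, and let $H(x,\beta,\gamma)=I-\partial r(x,\beta,\gamma)/\partial\gamma'$. The projected Newton step for equation (2.1) is

$$N(x,\beta,\gamma)=\mathrm{Proj}_\Gamma\big[\gamma-H(x,\beta,\gamma)^{-1}\{\gamma-r(x,\beta,\gamma)\}\big],$$

with $N=\gamma$ if $H$ is singular. In this Section the instruments are $A_j=\bar U_j(x,\gamma(x))/\bar u$, evaluated at the current first step.

Let $\gamma^0$ be any initial first step. Set aside $L=\lceil\log_2n\rceil$ blocks of $\lfloor n/(2L)\rfloor$ observations each. For $\ell=0,\dots,L-1$:

1. Compute (3.1) on block $\ell$, with first step $\gamma^\ell$ and $1/n$ in place of $\alpha$.
2. Let $\beta^\ell$ be its point of least norm, or a fixed point of $B$ if it is empty.
3. Set $\gamma^{\ell+1}(x)=N(x,\beta^\ell,\gamma^\ell(x))$.

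Let $\hat{\mathcal C}^*$ be the set (3.1) computed on the remaining observations with first step $\gamma^L$. This takes at most $L$ Newton steps per observation and no search for other equilibria.

For constants $\bar r$ and $\bar h$ define

$$\pi_R=\Pr\big(|\gamma^0(x)-p|>\bar r\ \text{ or }\ |H(x,\beta_0,p)^{-1}|>\bar h\ \big|\ x\in R\big),$$

where a singular $H$ counts as exceeding $\bar h$.

THEOREM 5: *Suppose Assumption 1 holds and there is equilibrium play. Then $\Pr(\beta_0\in\hat{\mathcal C}^*)\ge1-\alpha$ for every $\gamma^0$.*

*Also, for any $\bar h,\lambda>0$ there are $\bar r,\bar\pi,C_3>0$, depending only on $\bar h$, $\lambda$, and the known primitives, with the following property. Suppose $R\in\mathcal R$ has $P(R)>0$ and $\pi_R\le\bar\pi$, and*

$$E\Big[\sum_j\bar U_j(x,p)'\bar U_j(x,p)\,\Big|\,x\in R\Big]\ge\lambda I.\tag{4.1}$$

*Then for all $n$ above a threshold that depends also on $P(R),w_R,\alpha,\eta$, with probability at least $1-\eta-2L/n$,*

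$$\mathrm{rad}(\hat{\mathcal C}^*)\le C_3(s_R+\pi_R).$$

The distance $\bar r$ does not shrink with $n$. The first step need not be consistent, since it only has to indicate which equilibrium is played.

As an application let $X$ be a unit cube and $\mathcal R$ its dyadic subcubes. Let $\gamma^0$ be the histogram regression of $y$ on $x$ from a separate sample of size $n$, projected on $\Gamma$. Its cells are dyadic with volume $b_n\to0$, where $nb_n/\log n\to\infty$.

COROLLARY 6: *Suppose Assumption 1 holds and there is equilibrium play. Suppose there is a dyadic cube $R$ on which the density of $x$ is bounded away from zero, $p=\gamma_0(x)$ is uniformly continuous, $H(x,\beta_0,p)^{-1}$ is bounded, and (4.1) holds for some $\lambda>0$. Then $\mathrm{rad}(\hat{\mathcal C}^*)=O_p(n^{-1/2})$.*

The cube is unknown, no modulus of continuity is imposed, and the dimension of $x$ is any fixed number. Outside the cube, selection may be random or discontinuous everywhere. If no such cube exists the set still has correct coverage.

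## 5 Lower Bounds

We next show that the terms $\varepsilon^2$ and $\pi$ cannot in general be reduced, even by a researcher who knows their size and can compute every equilibrium.

ASSUMPTION 3: *The distribution of $x$ is nonatomic. For $\beta$ in a ball in $B$ centered at $\beta^*$, equation (2.1) has solutions $p^m(x,\beta)$, $m=0,\dots,K$, with $K\ge1$, that are measurable in $x$ and Lipschitz in $\beta$ uniformly in $x$. Let $\Pi(x,\beta)$ have as columns the implied distributions of $y$. Its column space does not depend on $\beta$, and it has full column rank with smallest singular value bounded away from zero.*

A logit coordination game is an example. Take two players, $U_j=(x,\,2y_{-j}-1)$, $x$ uniform on $[-1,1]$, and $\beta^*=(0,3)'$. At $\beta^*$ the symmetric equilibria solve $2p-1=\tanh\{3(2p-1)/2\}$. There are three, each with nonsingular $H$, so they continue smoothly in $(x,\beta)$. Their outcome distributions are a basis for the vectors that are symmetric in the players.

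Fix $\bar r>0$ and the first step $\bar\gamma(x)=p^0(x,\beta^*)$. Let $\mathcal P(\pi)$ be the set of models with the given distribution of $x$, equilibrium play, and deterministic selection $p=\gamma_0(x)$, such that

$$\Pr(|\bar\gamma-\gamma_0|>\bar r)\le\pi,\qquad\|\bar\gamma-\gamma_0\|^2\le\pi .$$

THEOREM 7: *If Assumptions 1 and 3 hold then there is $c_4>0$ such that for all $n$, all $\pi\in[1/n,1]$, and every estimator $\hat\beta$,*

$$\sup_{\mathcal P(\pi)}\Pr\big(|\hat\beta-\beta_0|\ge c_4(n^{-1/2}+\pi)\big)\ge1/4 .$$

In the coordination game let $p^0$ be the largest equilibrium. For small $\pi$ the distributions used in the proof then satisfy (4.1) and have bounded $H^{-1}$. The rates of Theorems 2 and 5 are therefore minimax there. In particular, if only a bound on $\varepsilon$ is known, root-n estimation in that game requires the bound to be $O(n^{-1/4})$.

Some condition like Assumption 3 is needed for this conclusion. With few equilibria relative to outcomes, computing all of them can give moments that do not depend on selection, as in Bajari, Hahn, Hong, and Ridder (2011).

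Theorem 2 relies on being able to evaluate the realized payoff of actions that were not taken. To see that this matters, consider a stopping problem with $x$ uniform on $[0,1]$. An agent continues ($y=1$) with probability $\Lambda(\beta+V(x))$, where $\Lambda$ is logistic and $V(x)=E[w|x]$. Here $w\in\{0,1\}$ is a later payoff, independent of $y$ given $x$. If $w$ were always observed, it could take the place of a rival's action in (2.2). Suppose instead that only $(x,y,yw)$ is observed.

PROPOSITION 8: *In this stopping problem, consider any confidence set with coverage at least $1-\alpha$ for all $\beta\in[-1,0]$ and all measurable $V$. When $V\equiv1/2$ and $\beta_0=-1/2$, its diameter is at least $0.08$ with probability at least $1-2\alpha$, for every $n$.*

This holds even if the researcher is handed first steps that happen to be exactly right. In that model the rate condition has to be assumed.

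## 6 Dynamic Games

In a dynamic game the continuation payoff from an action not taken is unobserved, because rivals would have responded to it. Proposition 8 suggests that this could be fatal. With a finite horizon it is not. The last period is a static game, so its error can be certified. That bounds the error in the continuation values of the period before, and so on backwards.

There are periods $t=1,\dots,T$, and an observation consists of all states $x_t$ and action profiles $y_t$. Let $h_t=(y_1,\dots,y_{t-1})$. Let $\mathcal F_t$ be a filtration of exogenous public information. It includes $x^t=(x_1,\dots,x_t)$ and may include unobserved signals.

After history $h$, profile $a$ pays player $j$ the amount $u_{jt}(h,a)'\beta_0$ plus her shock. Here $u_{jt}$ is a known bounded function that may also depend on $x^t$. Shocks are independent over players and time, and the discount factor $\delta\in[0,1]$ is known. Endogenous states that are known functions of $(h,x^t)$, such as incumbency, are allowed.

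For a function $f$ of action profiles, write $f(\gamma)$ for its mean under independent actions with probabilities $\gamma$. Write $\nabla_jf$ for the gradient in $\gamma_j$, which depends only on the rivals' arguments. Let $\chi_j(\gamma_j)=S_j(\nu_j)-\gamma_j'\nu_j$ be the expected shock to the chosen action. Its gradient is $-\nu_j$.

ASSUMPTION 4: *Assumption 1 holds with $u_{jt}$ in place of $U_j$. There are $\mathcal F_t$-measurable probabilities $p_{jt}(h)$ such that, given $\mathcal F_T$ and $h_t$, the actions $y_{jt}$ are independent with means $p_{jt}(h_t)$. With $V_{j,T+1}=0$, for every history,*

$$Q_{jt}(h,a)=u_{jt}(h,a)'\beta_0+\delta E[V_{j,t+1}(h,a)|\mathcal F_t],$$

$$p_{jt}(h)=\Lambda_j\big(\nabla_jQ_{jt}(h,p_t(h))\big),\qquad V_{jt}(h)=Q_{jt}(h,p_t(h))+\chi_j(p_{jt}(h)).$$

The law of the exogenous process is unrestricted and will not be estimated. Equilibria need not be Markov and may differ across markets. Values are bounded by backward induction, so all $p_{jt}(h)$ lie in known compact convex subsets $\Gamma_j$ of the open simplices.

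A first step is now a collection $\gamma_{jt}(h)\in\Gamma_j$ of functions of $x^t$. We evaluate it along the observed exogenous path, in the manner of Hotz, Miller, Sanders, and Smith (1994) and Bajari, Benkard, and Levin (2007). Starting from $W_{j,T+1}=0$, let

$$\hat Q_{jt}(h,a)=u_{jt}(h,a)'\beta+\delta W_{j,t+1}(h,a),\qquad W_{jt}(h)=\hat Q_{jt}(h,\gamma_t(h))+\chi_j(\gamma_{jt}(h)).$$

In the following formulas everything is evaluated at the realized history. The adjustment for estimating rivals' behavior is

$$\phi_{jt}=\hat Q_{jt}(\gamma_{jt},y_{-j,t})-\hat Q_{jt}(\gamma_t)+\delta\phi_{j,t+1},\qquad\phi_{j,T+1}=0 .$$

Let $\omega_{jt}$ have elements $y_{jta}/\gamma_{jta}-y_{jt0}/\gamma_{jt0}$, one for each action $a\ne0$ of player $j$. Define

$$\rho_{jt}=y_{jt}-\gamma_{jt}-\dot\Lambda_j(\nu_{jt})\{\nabla_j\hat Q_{jt}(y_t)-\nu_{jt}+\delta\omega_{jt}\phi_{j,t+1}\},$$

$$d_{jt}=(y_{jt}-\gamma_{jt})'\{\nabla_j\hat Q_{jt}(y_t)-\nu_{jt}\}.$$

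These are affine in $\beta$ and involve no first step other than the choice probabilities. Let $A_{jt}(x^t,h_t)$ have $k$ columns of norm at most one, and let $e_t=\max_h|\gamma_t(h)-p_t(h)|$.

THEOREM 9: *If Assumption 4 holds then there are $\kappa>0$ and $\theta>1$, depending only on the known primitives, such that*

$$g=\sum_{t,j}A_{jt}'\rho_{jt},\qquad d=\kappa\sum_t\theta^t\sum_jd_{jt}$$

*are a certified pair with error $e=(\sum_te_t^2)^{1/2}$ and conditioning variable $x_1$. Consequently Theorem 2 and Corollary 3 apply.*

Every history has conditional probability bounded away from zero, so $E[e^2]$ is comparable to the ordinary mean square error of the first step. The case $J=1$ is finite horizon dynamic discrete choice. The constants in the proof grow rapidly with $T$, and the result does not cover an infinite horizon.

## 7 Appendix

Below $c'$ and $C'$ are positive constants that may change from line to line. They depend only on the quantities allowed in the result being proved.

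**Proof of Theorem 2:** i) Condition on $x_1,\dots,x_n$. For each element $g_l$ of $g$ and each sign, the variables $\pm g_l-d$ at $\beta_0$ are independent across observations, lie in $[-M,M]$, and have nonpositive means. By Hoeffding's inequality their average over $R$ exceeds the critical value in (3.1) with probability at most $\alpha w_R/(2k)$. Summing over signs, elements, and regions gives the result.

ii) Since $\lambda_R\le M$, a small $c_1$ ensures $nP(R)\ge8\log(2/\eta)$. By the Chernoff bound, $n_R\ge nP(R)/2$ with probability at least $1-\eta/2$.

Given which observations fall in $R$, those observations are i.i.d. Apply Hoeffding's inequality to the $(k+1)^2$ elements of $g$, $d$, and their gradients at $\beta_0$. With overall probability at least $1-\eta$, each average is within $C's_R$ of its mean given $x\in R$, and the critical value for $R$ is at most $C's_R$.

On this event, Definition 1 and $E[e|x\in R]\le\varepsilon_R$ give, for every $\beta=\beta_0+b$,

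$$|\bar g_R(\beta)|_\infty\ge k^{-1/2}\lambda_R|b|-C'(\varepsilon_R^2+s_R)-C's_R|b|,$$

$$\bar d_R(\beta)\le C'(\varepsilon_R^2+s_R)+C'(\varepsilon_R+s_R)|b|.\tag{7.1}$$

For $\beta\in\hat{\mathcal C}$ it follows that

$$\lambda_R|b|\le C'(\varepsilon_R^2+s_R)+C'(\varepsilon_R+s_R)|b|.$$

If $c_1\le1/(2C')$ the last term is at most $\lambda_R|b|/2$. *Q.E.D.*

**Proof of Corollary 3:** By Hoeffding's inequality,

$$E[d(z,\beta_0,\gamma)]\le\bar d_X(\beta_0)+M\sqrt{2\log(1/\alpha)/n}$$

with probability at least $1-\alpha$. The first claim follows from Theorem 2 i) and Definition 1 iii). The second follows by inserting the radius bound in (7.1) and using $\lambda_X\le M$. *Q.E.D.*

**Proof of Theorem 4:** i) Fix a sign. By Proposition 1, $\psi=\psi_\pm(z,\beta_0)$ has nonpositive mean. It is uniformly bounded. Let $\sigma$ be its standard deviation.

If $\sigma\le(\log n)^{-2}$, Chebyshev's inequality bounds the probability that its constraint fails by $(\log n)^{-2}$. Otherwise the Berry-Esseen theorem gives

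$$\Pr\{\sqrt n(\bar\psi-E\psi)>c_\alpha\sigma\}\le\alpha/2+C'(\log n)^2/\sqrt n .$$

Also $|\hat\sigma-\sigma|\le|\hat\sigma^2-\sigma^2|^{1/2}=O_p(n^{-1/4})$ uniformly, which is absorbed by $1/\log n$. Adding the two signs and the probability $1/n$ from (3.1) proves i).

ii) By Theorem 2, $\mathrm{rad}(\tilde{\mathcal C})=O_p(\sqrt{\log n/n})$. The gradient of $\bar\psi_\pm$ is

$$\mp\tau+O_p(\|\gamma-\gamma_0\|+\|\zeta-\zeta_0\|+n^{-1/2})=\mp\tau+o_p((\log n)^{-1/2}).$$

Given the first step sample, $\psi_\pm(z,\beta_0)-(\pm g_0-d_0)$ has mean $O(\|\gamma-\gamma_0\|^2)$ by Proposition 1, and second moment $o_p(1)$. Hence uniformly on $\tilde{\mathcal C}$,

$$\bar\psi_\pm(\beta)=\pm\{\bar g_0-\tau'(\beta-\beta_0)\}-\bar d_0+o_p(n^{-1/2}),$$

and $\hat\sigma_\pm^2(\beta)$ converges in probability to $\mathrm{Var}(\pm g_0-d_0)$.

By additivity, $g_0$ is a sum of terms linear in one vector $y_j-p_j$, and $d_0$ is a sum of terms bilinear in the vectors of two distinct players. These vectors are independent and centered given $x$. Therefore $E[g_0]=E[d_0]=E[g_0d_0]=0$. The two constraints and the central limit theorem give the conclusion. *Q.E.D.*

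**Proof of Theorem 5:** Coverage follows from Theorem 2 i), because $\gamma^L$ is independent of the observations used for $\hat{\mathcal C}^*$.

We first bound one Newton step. Let $F(\beta,\gamma)=\gamma-r(x,\beta,\gamma)$. Both $F$ and $H$ are Lipschitz on $B\times\Gamma$, uniformly in $x$. Suppose $|H(x,\beta_0,p)^{-1}|\le\bar h$ and $|\gamma-p|+|\beta-\beta_0|\le c'$. For small $c'$ we have $|H(x,\beta,\gamma)^{-1}|\le2\bar h$. Since $F(\beta_0,p)=0$,

$$|F(\beta,\gamma)+H(x,\beta,\gamma)(p-\gamma)|\le|F(\beta,p)|+C'|\gamma-p|^2\le C'(|\beta-\beta_0|+|\gamma-p|^2).$$

Projection on $\Gamma$ does not increase the distance to $p$, so

$$|N(x,\beta,\gamma)-p|\le C'(|\gamma-p|^2+|\beta-\beta_0|).\tag{7.2}$$

Next we check the rank condition. For a first step $\gamma$,

$$G_R=-\bar u^{-1}E\Big[\sum_j\bar U_j(x,\gamma)'\dot\Lambda_j(\nu_j)\bar U_j(x,p)\,\Big|\,x\in R\Big].$$

Replacing $\gamma$ by $p$ changes this by at most $C'\varepsilon_R$. By (4.1), $\lambda_R\ge c'\lambda$ whenever $\varepsilon_R$ is below a fixed constant.

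Now we iterate. Let $\mathcal G$ be the set of $(x,p)$ with $x\in R$ for which neither event in the definition of $\pi_R$ occurs. Put $r_0=\bar r$. Suppose $|\gamma^\ell(x)-p|\le r_\ell\le\bar r$ on $\mathcal G$. Then the error of $\gamma^\ell$ satisfies $\varepsilon_R^2\le r_\ell^2+C'\pi_R$.

Apply Theorem 2 to block $\ell$, conditionally on earlier blocks, with $\alpha=\eta=1/n$. The corresponding value of $s_R$ is some $\tilde s=O(\log n/\sqrt n)$. For small $\bar r,\bar\pi$ and large $n$, with probability at least $1-2/n$ the set is nonempty and

$$|\beta^\ell-\beta_0|\le C'(r_\ell^2+\pi_R+\tilde s).$$

Then (7.2) applies on $\mathcal G$ and gives

$$|\gamma^{\ell+1}(x)-p|\le r_{\ell+1}:=C_*(r_\ell^2+\pi_R+\tilde s),$$

where $C_*$ does not depend on $\bar r$ or $\bar\pi$.

Choose $\bar r\le1/(2C_*)$. Then choose $\bar\pi$ small and $n$ large so that $C_*(\bar\pi+\tilde s)\le\bar r/2$. This gives $r_{\ell+1}\le\bar r$ and $r_{\ell+1}\le r_\ell/2+C_*(\pi_R+\tilde s)$. By induction, with probability at least $1-2L/n$ the error of $\gamma^L$ on $\mathcal G$ is at most

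$$r_L\le\bar r/n+2C_*(\pi_R+\tilde s).$$

Thus $\gamma^L$ has $\varepsilon_R^2\le C'(\pi_R+n^{-1/2})$ for large $n$. Applying Theorem 2 ii) to the remaining observations, of which there are at least $n/2$, completes the proof. *Q.E.D.*

**Proof of Corollary 6:** For large $n$ the cube $R$ is a union of at most $1/b_n$ cells. By the Chernoff bound, with probability approaching one each contains at least $c'nb_n$ observations. By Hoeffding's inequality and a union bound, the cell averages converge uniformly to the cell means. Uniform continuity then gives $\sup_R|\gamma^0-\gamma_0|\xrightarrow{p}0$. Hence $\pi_R=0$ with probability approaching one, and Theorem 5 applies for every $\eta$. *Q.E.D.*

**Proof of Theorem 7:** It suffices to prove the bound separately for $n^{-1/2}$ and for $\pi$. Let $\iota$ be a unit vector.

For the first bound, select branch 0 everywhere, at $\beta^*$ and at $\beta^*+c'n^{-1/2}\iota$. For small $c'$ both models are in $\mathcal P(\pi)$, because $\pi\ge1/n$. Outcome probabilities are bounded away from zero, so the Kullback-Leibler divergence between the two samples is at most $C'c'^2$. For small $c'$ their total variation distance is at most $1/2$. Under one of the two models, $\hat\beta$ therefore errs by at least $c'n^{-1/2}/2$ with probability at least $1/4$.

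For the second bound let $t=c_5\pi$, and define

$$\beta^{(0)}=\beta^*,\qquad\beta^{(1)}=\beta^*+c_6t\iota,\qquad\mu^{(0)}=(1-Kt,t,\dots,t)'.$$

Write $\Pi_b=\Pi(x,\beta^{(b)})$ for $b=0,1$, and let $\Pi_1^+$ be the Moore-Penrose inverse. Put $\mu^{(1)}(x)=\Pi_1^+\Pi_0\mu^{(0)}$. By Assumption 3, for small $c_6$,

$$\Pi_1\mu^{(1)}=\Pi_0\mu^{(0)},\qquad|\mu^{(1)}-\mu^{(0)}|=|\Pi_1^+(\Pi_0-\Pi_1)\mu^{(0)}|\le t/2.\tag{7.3}$$

The columns of $\Pi_b$ sum to one, so the elements of $\mu^{(1)}$ do also. For small $c_5$, both $\mu^{(b)}$ are thus probability vectors with mass at most $2Kt$ off branch 0.

We turn these mixtures into deterministic selections. Partition $X$ into $N$ cells of probability $1/N$, and attach independent uniform variables to the cells. At $x$, select the branch given by the quantile function of $\mu^{(b)}(x)$, evaluated at the variable for the cell of $x$. This defines a prior over deterministic selections with parameter $\beta^{(b)}$.

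The probability of being off branch 0 is an average of $N$ independent variables in $[0,1]$ with means at most $2Kt$. It is at most $3Kt$ with prior probability tending to one as $N\to\infty$. On branch 0 we have $|\bar\gamma-\gamma_0|\le C't$. For small $c_5$, the model is therefore in $\mathcal P(\pi)$ with prior probability tending to one.

Given states $x_i$ in distinct cells, the outcomes under either prior are independent with distributions $\Pi_b\mu^{(b)}$. These agree by (7.3). The two marginal laws of the sample are thus within $n^2/N$ in total variation. Hence the two prior probabilities that $\hat\beta$ errs by at least $c_6t/2$ sum to at least $1-n^2/N$. Letting $N\to\infty$ shows that the supremum of this error probability over $\mathcal P(\pi)$ is at least $1/2$. *Q.E.D.*

**Proof of Proposition 8:** Let $l=\log(3/2)$, $\beta_1=-1/2+l/5$, and $V_\pm=\pm l-\beta_1$. Both $V_\pm$ lie in $(0,1)$, and at $\beta_1$ they give continuation probabilities $0.6$ and $0.4$. Their equal mixture has

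$$E[y]=1/2,\qquad E[yw]=(0.6V_++0.4V_-)/2=1/4 .$$

These two moments determine the law of $(y,yw)$. They are also its moments under the model $P_0$ with $V\equiv1/2$ and $\beta_0=-1/2$.

Assign $V_+$ or $V_-$ by independent fair coins to $N$ equal intervals. The marginal law of the sample is within $n^2/N$ of its law under $P_0$. Letting $N\to\infty$, the set contains $\beta_1$ with probability at least $1-\alpha$ under $P_0$. It also contains $\beta_0$ with that probability, and $\beta_1-\beta_0>0.08$. *Q.E.D.*

**Proof of Theorem 9:** Definition 1 i) follows from boundedness. Set $\beta=\beta_0$. Constants in $O(\cdot)$ depend only on the known primitives.

The probability of any value of $(h_t,y_t)$ given $\mathcal F_T$ is a product of choice probabilities up to $t$, and so is $\mathcal F_t$-measurable. Thus $(h_t,y_t)$ is independent of $\mathcal F_T$ given $\mathcal F_t$. We use this in each conditional expectation below.

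Fix $j$ and drop it from the value functions. Define

$$\Delta_t(h)=V_t(h)-E[W_t(h)|\mathcal F_t],\qquad\Phi_t(h)=E[\phi_t|\mathcal F_t,h_t=h],\qquad m_t^2=\sum_{s>t}E[e_s^2|\mathcal F_t].$$

We show by backward induction that

$$\Delta_t(h)=O(e_t+m_t),\qquad\Phi_t(h)-\Delta_t(h)=O(e_t^2+m_t^2).\tag{7.4}$$

Both $\Delta$ and $\Phi$ vanish at $T+1$. Fix $t$ and $h$, and suppress them where possible. Let $\bar Q(a)$, $\bar\Delta(a)$, and $\bar\Phi(a)$ be the expectations given $\mathcal F_t$ of $\hat Q_t(h,a)$, $\Delta_{t+1}(h,a)$, and $\Phi_{t+1}(h,a)$. Then $Q=\bar Q+\delta\bar\Delta$. The induction hypothesis and the Cauchy-Schwarz inequality give $\bar\Delta=O(m_t)$ and $\bar\Phi-\bar\Delta=O(m_t^2)$. From the definitions,

$$\Delta_t=\{Q(p)+\chi_j(p_j)-Q(\gamma_j,p_{-j})-\chi_j(\gamma_j)\}+\{\bar Q(\gamma_j,p_{-j})-\bar Q(\gamma)\}+\delta\bar\Delta(\gamma_j,p_{-j}),$$

$$\Phi_t=\{\bar Q(\gamma_j,p_{-j})-\bar Q(\gamma)\}+\delta\bar\Phi(p).$$

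Let $v_j=\nabla_jQ(p)$. The map $\gamma_j\mapsto Q(\gamma_j,p_{-j})+\chi_j(\gamma_j)$ has the Lipschitz gradient $v_j-\Lambda_j^{-1}(\gamma_j)$, which vanishes at $p_j$. Hence the first term of $\Delta_t$ is $O(e_t^2)$. The second is $O(e_t)$ and the third is $O(m_t)$. Also

$$\bar\Phi(p)-\bar\Delta(\gamma_j,p_{-j})=O(m_t^2+e_tm_t).$$

This proves (7.4).

We next bound the bias of the moments. Given $\mathcal F_t$ and $h_t=h$, the mean of $\nabla_j\hat Q(y_t)$ is $v_j-\delta\nabla_j\bar\Delta(p)$. The element of $\omega_{jt}\phi_{t+1}$ for action $a$ has mean

$$\frac{p_{ja}}{\gamma_{ja}}\bar\Phi(a,p_{-j})-\frac{p_{j0}}{\gamma_{j0}}\bar\Phi(0,p_{-j})=[\nabla_j\bar\Delta(p)]_a+O(e_t^2+m_t^2).$$

The terms in $\nabla_j\bar\Delta$ cancel in $\rho_{jt}$. Apart from an $O(e_t^2+m_t^2)$ term, what remains is the Taylor remainder of Proposition 1. Therefore

$$E[\rho_{jt}|\mathcal F_t,h_t]=O(e_t^2+m_t^2).\tag{7.5}$$

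For the certificate, $y_{jt}$ is independent of $(y_{-j,t},\mathcal F_T)$ given $(\mathcal F_t,h_t)$. Hence

$$E[d_{jt}|\mathcal F_t,h_t]=(p_j-\gamma_j)'(v_j-\nu_j)-\delta(p_j-\gamma_j)'\nabla_j\bar\Delta(p).$$

The first term is bounded above and below by positive multiples of $|p_j-\gamma_j|^2$, as in Proposition 1. The second is $O(|p_j-\gamma_j|m_t)$. By Young's inequality the sum is at least $c'|p_j-\gamma_j|^2-C'm_t^2$. Now sum over $j$ and average over $h_t$, each value of which has conditional probability bounded away from zero. We obtain constants $c_*,C_*>0$ with

$$c_*e_t^2-C_*m_t^2\le E\Big[\sum_jd_{jt}\,\Big|\,\mathcal F_t\Big]\le C_*(e_t^2+m_t^2).\tag{7.6}$$

Take $\theta=1+2C_*/c_*$, so that $C_*\sum_{t<s}\theta^t\le c_*\theta^s/2$. Then

$$E\Big[\sum_t\theta^t\sum_jd_{jt}\,\Big|\,x_1\Big]\ge\sum_s\Big(c_*\theta^s-C_*\sum_{t<s}\theta^t\Big)E[e_s^2|x_1]\ge\frac{c_*}{2}E[e^2|x_1].$$

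Together with the upper bound in (7.6), this gives the two bounds on the mean of $d$ in Definition 1 iii). By (7.5), $|E[g|x_1]|_\infty\le C'E[e^2|x_1]$, so Definition 1 ii) holds with $\kappa=2C'/c_*$. Finally, the same conditional independence gives $E[\partial d_{jt}/\partial\beta|\mathcal F_t,h_t]=O(e_t)$, which is the gradient bound. *Q.E.D.*
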